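\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bTheta}{\mathbf{\Theta}}

\begin{document}

\title{Reordering Noisy Toeplitz Matrices:\\ A Short Proof of the Statistical Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cai and Ma showed that a separation of order $\sigma\sqrt{n\log n}$ is the threshold for exactly reordering a noisy monotone Toeplitz matrix, and that constrained least squares attains it. We give a short, self-contained proof of both halves of this result. The upper bound follows from the rearrangement inequality, an orthogonal projection and one Gaussian integral, with no chaining or covering numbers. The lower bound follows from a count of Hamiltonian paths and the Cauchy--Schwarz inequality. The argument gives explicit constants, lowers the failure probability above the threshold from $n^{-c}$ to $n^{-n}$, and raises the minimax failure probability below it from $0.6$ to $1-n^{-n/48}$.
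\end{abstract}

\section{Introduction}

Suppose that we observe a symmetric $n\times n$ matrix
\begin{equation}\label{model}
\bY=\Pi\bTheta\Pi^\top+\bZ,
\end{equation}
in which the signal $\bTheta$ and the permutation matrix $\Pi$ are both unknown. The noise variables $\{Z_{ij}\}_{i\le j}$ are independent and sub-Gaussian: $\E e^{uZ_{ij}}\le e^{\sigma^2u^2/2}$ for all $u\in\R$. The task is to put the rows and columns back in their original order. Cai and Ma \cite{CM} determined how strong the signal must be for this to be possible. The purpose of this paper is to prove their result by elementary means.

\subsection{Monotone Toeplitz Matrices}

The signal belongs to the class
\[
\calT_n=\big\{(\theta_{|i-j|})_{1\le i,j\le n}:\ \theta_1\ge\theta_2\ge\dots\ge\theta_{n-1}\big\},
\]
where the diagonal value $\theta_0$ is arbitrary. The class in \cite{CM} is smaller, since it also requires $\theta_{n-1}\ge0$ and the ridge condition $\theta_1-\theta_{\lceil n/2\rceil}\ge\theta_{\lceil n/2\rceil}-\theta_{n-1}$. Our upper bound needs neither condition, and the matrix in our lower bound satisfies both. Hence both bounds apply to the smaller class.

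\subsection{Exact Reordering and Separation}

Let $\calS_n$ be the set of $n\times n$ permutation matrices. A parameter space is a product $\calT_n'\times\calS_n'$ of arbitrary nonempty subsets $\calT_n'\subseteq\calT_n$ and $\calS_n'\subseteq\calS_n$. An estimator $\widehat\Pi$ reorders exactly if $\widehat\Pi\bTheta\widehat\Pi^\top=\Pi\bTheta\Pi^\top$. As in \cite{CM}, signal strength is measured by the separation
\[
\rho^*(\calT_n',\calS_n')=\inf\|\Pi_1\bTheta\Pi_1^\top-\Pi_2\bTheta\Pi_2^\top\|_F.
\]
The infimum runs over all $\bTheta\in\calT_n'$ and $\Pi_1,\Pi_2\in\calS_n'$ for which the norm is nonzero, with $\inf\emptyset=\infty$.

\subsection{Main Results and Contributions}

We prove the statistical limit of \cite[Theorems 1 and 2]{CM} in the following stronger form.
\begin{enumerate}
\item (Upper bound) On every parameter space with $\rho^*\ge16\sigma\sqrt{n\log n}$, the constrained least squares estimator (LSE) fails with probability at most $n^{-n}$.
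\item (Lower bound) Under Gaussian noise, every positive value up to $\frac12\sigma\sqrt{n\log n}$ is the separation of a parameter space on which each estimator has worst-case failure probability at least $1-n^{-n/48}$.
\end{enumerate}

The contribution lies in the proofs. In \cite{CM}, the upper bound passes through Chatterjee's variational formula, Dudley's integral inequality and a metric entropy estimate for permuted Toeplitz matrices. None of these is needed. The least squares error lies in one of at most $n!$ fixed subspaces of dimension at most $n+1$, and the noise in a subspace is controlled by a single integral.

The lower bound in \cite{CM} takes a permutation code from Deza's bound, lets it act on every third vertex of a path, converts Hamming distances to Frobenius distances, and applies a Fano-type lemma. We pack the paths themselves and finish with Cauchy--Schwarz.

\subsection{Related Works}

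The proof in \cite{CM} is the only earlier proof of these two theorems that we know. It follows the analysis of Flammarion, Mao and Rigollet \cite{FMR} for matrices with permuted rows. Pananjady, Wainwright and Courtade \cite{PWC} treat a union of subspaces indexed by permutations in a regression model, also by Dudley's integral. Toeplitz seriation under other losses, and its computational barriers, are studied in \cite{BCV,EGV}. The recovery of a hidden Hamiltonian cycle is studied in \cite{BDTWX}.

Each of our tools is known. The use of rearrangement to pass from denoising to reordering comes from \cite[Lemma 2.1]{FMR} and is shared with \cite{CM}. Projecting the noise onto finitely many subspaces is the textbook treatment of sparse least squares \cite[Theorem 2.6]{RH}. The Gaussian averaging step is the one used by Hsu, Kakade and Zhang \cite{HKZ} for quadratic forms. In the lower bound, the choice of a path as the signal is due to \cite{CM}. The packing combines Gilbert's greedy argument \cite{Gil} with the standard count of Hamiltonian paths through prescribed edges. The last step is a simple case of the $\chi^2$ method for multiple testing; see \cite{Gun,VJ}. All these steps are carried out in full below.

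\subsection{Organization}

Section \ref{limit.sec} states the two theorems, and Section \ref{dis.sec} discusses their consequences and scope. The theorems are proved in Section \ref{proof.sec}, using one counting lemma proved in Section \ref{tech.sec}.

\subsection{Notation}

We write $\langle\bB,\bD\rangle=\sum_{i,j}B_{ij}D_{ij}$ and $\|\bB\|_F^2=\langle\bB,\bB\rangle$. Logarithms are natural, and $P_{\bTheta,\Pi}$ is the law of $\bY$ in (\ref{model}). A permutation $\pi$ is identified with the matrix $\Pi$ given by $\Pi e_i=e_{\pi(i)}$. We let $\bA\in\calT_n$ be the matrix with $\theta_1=1$ and all other $\theta_j=0$. Thus $\Pi\bA\Pi^\top$ is the adjacency matrix of the undirected path $\pi(1),\dots,\pi(n)$, which we call the \emph{path of $\Pi$}.

\section{The Statistical Limit for Exact Reordering}\label{limit.sec}

\subsection{The Constrained Least Squares Estimator}

The constrained LSE is any measurable choice of
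\begin{equation}\label{lse}
(\widehat\bTheta,\widehat\Pi)\in\mathop{\rm arg\,min}_{(\bB,Q)\in\calT_n'\times\calS_n'}\|\bY-Q\bB Q^\top\|_F^2.
\end{equation}
If the minimum is not attained, one may minimize over the closure of $\calT_n'$, and the proof is unchanged.

\begin{theorem}[Guarantee for the constrained LSE]\label{upper.thm}
Let $n\ge3$, $\calT_n'\subseteq\calT_n$ and $\calS_n'\subseteq\calS_n$. For every $(\bTheta,\Pi)\in\calT_n'\times\calS_n'$, the estimator (\ref{lse}) satisfies
\begin{equation}\label{moment}
\E\exp\bigg(\frac{\|\widehat\Pi\bTheta\widehat\Pi^\top-\Pi\bTheta\Pi^\top\|_F^2}{128\sigma^2}\bigg)\le n^n.
\end{equation}
Consequently, if $\rho^*(\calT_n',\calS_n')\ge16\sigma\sqrt{n\log n}$, then
\begin{equation}\label{upper}
\sup_{(\bTheta,\Pi)\in\calT_n'\times\calS_n'}P_{\bTheta,\Pi}(\widehat\Pi\bTheta\widehat\Pi^\top\ne\Pi\bTheta\Pi^\top)\le n^{-n}.
\end{equation}
\end{theorem}

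This contains \cite[Theorem 1]{CM}, which asserts the bound $n^{-c}$ for large $n$ when $\rho^*\ge C\sigma\sqrt{n\log n}$. In \cite{CM}, $\sigma^2$ is called the variance, and the proof takes the sub-Gaussian parameter to be at most $K\sigma$ for a constant $K$. Under that convention our constant $16$ becomes $16K$.

The proof rests on a deterministic inequality. Fix the true pair $(\bTheta,\Pi)$. For $Q\in\calS_n'$, let $V_Q$ be the linear span of $\Pi\bTheta\Pi^\top$ and all matrices $Q\bB Q^\top$ with $\bB$ symmetric Toeplitz. This space is not random, it consists of symmetric matrices, and its dimension is at most $n+1$. Let $\bZ_Q$ be the orthogonal projection of $\bZ$ onto $V_Q$.

\begin{proposition}[Reduction to projected noise]\label{red.prop}
For every realization of the noise,
\[
\|\widehat\Pi\bTheta\widehat\Pi^\top-\Pi\bTheta\Pi^\top\|_F\le4\|\bZ_{\widehat\Pi}\|_F.
\]
\end{proposition}

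\begin{remark}
The reduction in \cite[Proposition 1]{CM} bounds the failure probability by the exponential of an expected error. Its derivation moves an expectation inside the exponential, against the direction of Jensen's inequality. We bound the exponential moment (\ref{moment}) itself, so this step does not arise.
\end{remark}

\subsection{The Information Threshold and Packing of Paths}

\begin{theorem}[Information threshold]\label{lower.thm}
Suppose that $n\ge48$ and that $\{Z_{ij}\}_{i\le j}$ are independent $N(0,\sigma^2)$ variables. For every $0<r\le\frac12\sigma\sqrt{n\log n}$, there are a matrix $\bTheta=\delta\bA$ with $\delta>0$ and a set $\calS_n'\subset\calS_n$ such that $\rho^*(\{\bTheta\},\calS_n')=r$ and
\[
\inf_{\widehat\Pi}\max_{\Pi\in\calS_n'}P_{\bTheta,\Pi}(\widehat\Pi\bTheta\widehat\Pi^\top\ne\Pi\bTheta\Pi^\top)\ge1-n^{-n/48},
\]
where the infimum is over all estimators.
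\end{theorem}

The right-hand side is at least $47/48$. Taking $r=0.02\,\sigma\sqrt{n\log n}$ therefore gives \cite[Theorem 2]{CM}, which has the bound $0.6$ for the same noise and the same range of $n$. The set $\calS_n'$ is supplied by the following lemma.

\begin{lemma}[Packing of paths]\label{pack.lem}
For $n\ge48$, there is a set $\calS_n'\subset\calS_n$ with $|\calS_n'|\ge n^{n/6}$ such that
\[
\|\Pi_1\bA\Pi_1^\top-\Pi_2\bA\Pi_2^\top\|_F\ge\|\bA\|_F
\]
for all distinct $\Pi_1,\Pi_2\in\calS_n'$.
\end{lemma}

\section{Discussion}\label{dis.sec}

The same proofs give the minimax estimation rate discussed in \cite{CM}. With no separation assumption, (\ref{moment}) and Jensen's inequality yield
\[
\E\|\widehat\Pi\bTheta\widehat\Pi^\top-\Pi\bTheta\Pi^\top\|_F^2\le128\sigma^2n\log n.
\]
Conversely, the proof of Theorem \ref{lower.thm} applies unchanged to the disjoint events $\{\|\widehat\Pi\bTheta\widehat\Pi^\top-\Pi\bTheta\Pi^\top\|_F<r/2\}$, so this order cannot be improved.

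Independence of the noise enters Theorem \ref{upper.thm} only through inequality (\ref{mgf}) below. The theorem therefore holds for any dependent noise that satisfies (\ref{mgf}).

The results on polynomial-time algorithms in \cite[Theorems 3 and 4]{CM} are separate from the statistical limit, and we do not reprove them. We note that the second, on adaptive sorting, needs a correction. That algorithm starts at a row with the smallest off-diagonal sum and moves to the nearest row in $\ell_1$ distance, each row having had its own diagonal entry deleted. This deletion depends on the labeling. Take $\bTheta=\delta\bA$, $\calS_n'=\calS_n$ and the true path $1,3,5,6,\dots,n,4,2$ with $n\ge6$. Without noise, the shortened rows $1,2,3,4$ are $\delta$ times
\[
e_2,\qquad e_3,\qquad e_1+e_4,\qquad e_2+e_{n-1}.
\]
Each endpoint is at distance $2\delta$ from the other endpoint and $3\delta$ from its true neighbor. So the second choice is wrong with probability tending to one as $\delta/\sigma\to\infty$, although $\rho^*/\sigma\to\infty$.

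\section{Proof of Main Results}\label{proof.sec}

\subsection{Proof of Proposition \ref{red.prop}}

Write
\[
\bM=\Pi\bTheta\Pi^\top,\qquad\widehat\bM=\widehat\Pi\widehat\bTheta\widehat\Pi^\top,\qquad\bD=\widehat\bM-\bM.
\]
We use the rearrangement inequality: for nonincreasing real sequences $(a_i)$ and $(b_i)$ and any permutation $\tau$, one has $\sum_ia_ib_{\tau(i)}\le\sum_ia_ib_i$.

Listed by increasing $|i-j|$, the off-diagonal entries of $\bTheta$ and of $\widehat\bTheta$ form two nonincreasing sequences. Conjugation by a permutation matrix rearranges these entries and leaves a constant diagonal unchanged. Hence $\langle\widehat\bM,\bM\rangle\le\langle\widehat\bTheta,\bTheta\rangle$. Conjugation also preserves norms, so $\|\widehat\bTheta-\bTheta\|_F\le\|\bD\|_F$. By the triangle inequality,
\begin{equation}\label{step1}
\|\widehat\Pi\bTheta\widehat\Pi^\top-\bM\|_F\le\|\bTheta-\widehat\bTheta\|_F+\|\bD\|_F\le2\|\bD\|_F.
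\end{equation}

The true pair is feasible in (\ref{lse}), so $\|\bZ-\bD\|_F^2\le\|\bZ\|_F^2$. Expanding the square and using $\bD\in V_{\widehat\Pi}$, we get
\[
\|\bD\|_F^2\le2\langle\bD,\bZ\rangle=2\langle\bD,\bZ_{\widehat\Pi}\rangle\le2\|\bD\|_F\|\bZ_{\widehat\Pi}\|_F.
\]
Thus $\|\bD\|_F\le2\|\bZ_{\widehat\Pi}\|_F$, and (\ref{step1}) gives the claim.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{upper.thm}}

For a fixed symmetric $\bB$ we have $\langle\bB,\bZ\rangle=\sum_iB_{ii}Z_{ii}+2\sum_{i<j}B_{ij}Z_{ij}$. By independence,
\begin{equation}\label{mgf}
\E e^{\langle\bB,\bZ\rangle}\le e^{\sigma^2\|\bB\|_F^2}.
\end{equation}

Fix $Q\in\calS_n'$. Let $\bG$ be a random element of $V_Q$, independent of $\bZ$, whose coordinates in an orthonormal basis are independent $N(0,1)$ variables. Recall that $\E e^{ug}=e^{u^2/2}$ and $\E e^{g^2/4}=\sqrt2$ for $g\sim N(0,1)$. We average $e^{\langle\bG,\bZ\rangle/(2\sigma)}$ in two ways, once over $\bG$ first and once over $\bZ$ first using (\ref{mgf}). This gives
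\begin{align*}
\E e^{\|\bZ_Q\|_F^2/(8\sigma^2)}&=\E e^{\langle\bG,\bZ\rangle/(2\sigma)}\\
&\le\E e^{\|\bG\|_F^2/4}\le2^{(n+1)/2}.
\end{align*}
By Proposition \ref{red.prop}, the left-hand side of (\ref{moment}) is at most
\[
\sum_{Q\in\calS_n'}\E e^{\|\bZ_Q\|_F^2/(8\sigma^2)}\le n!\,2^{(n+1)/2}\le n^n.
\]
The last inequality reads $24\le27$ for $n=3$, and follows for larger $n$ by induction because $(1+1/n)^n\ge\sqrt2$. This proves (\ref{moment}).

If reordering fails, the norm in (\ref{moment}) is at least $\rho^*(\calT_n',\calS_n')\ge16\sigma\sqrt{n\log n}$, so the exponential is at least $n^{2n}$. Markov's inequality now gives (\ref{upper}).\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{lower.thm}}

Take $\calS_n'$ from Lemma \ref{pack.lem}, and choose $\delta>0$ so that $\bTheta=\delta\bA$ has $\rho^*(\{\bTheta\},\calS_n')=r$. By the lemma, $\|\bTheta\|_F\le r$, and the matrices $\Pi\bTheta\Pi^\top$ with $\Pi\in\calS_n'$ are distinct.

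Let $P_0$ be the law of pure noise, $\bY=\bZ$, and let $\E_0$ be its expectation. For any estimator $\widehat\Pi$, the events
\[
F_\Pi=\{\widehat\Pi\bTheta\widehat\Pi^\top=\Pi\bTheta\Pi^\top\},\qquad\Pi\in\calS_n',
\]
are disjoint. Hence $P_0(F_\Pi)\le n^{-n/6}$ for some $\Pi\in\calS_n'$. For this $\Pi$, the matrix $\bM=\Pi\bTheta\Pi^\top$ has zero diagonal, so the likelihood ratio is
\[
L=\frac{dP_{\bTheta,\Pi}}{dP_0}=\prod_{i<j}\exp\bigg(\frac{2M_{ij}Y_{ij}-M_{ij}^2}{2\sigma^2}\bigg).
\]
Its second moment is
\[
\E_0L^2=\prod_{i<j}e^{M_{ij}^2/\sigma^2}=e^{\|\bTheta\|_F^2/(2\sigma^2)}\le e^{r^2/(2\sigma^2)}\le n^{n/8}.
\]
By the Cauchy--Schwarz inequality,
\begin{align*}
P_{\bTheta,\Pi}(F_\Pi)=\E_0[L\,1_{F_\Pi}]&\le\sqrt{\E_0L^2\cdot P_0(F_\Pi)}\\
&\le n^{n/16-n/12}=n^{-n/48}.
\end{align*}
This proves the theorem.\hfill$\blacksquare$

\section{Packing of Paths: Proof of Lemma \ref{pack.lem}}\label{tech.sec}

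Put $k=\lceil n/2\rceil$. Call two permutations \emph{close} if their paths share at least $k$ edges. In particular, every permutation is close to itself.

Any $k$ edges of a given path divide the $n$ vertices into $n-k$ subpaths, at most $k$ of which have more than one vertex. A permutation whose path contains these edges is determined by an order and an orientation of the subpaths. So the number of permutations close to a given one is at most
\[
\binom{n-1}{k}\,2^k\,(n-k)!\le\frac{2^k\,n!}{k!}.
\]
Let $\calS_n'$ be a maximal set in which no two distinct members are close. Each of the $n!$ permutations is close to some member, and therefore
\[
|\calS_n'|\ge\frac{k!}{2^k}\ge\Big(\frac{k}{2e}\Big)^k\ge\Big(\frac{n}{4e}\Big)^{n/2}\ge n^{n/6}.
\]
Here we used $k!\ge(k/e)^k$ and $n^{2/3}>13>4e$ for $n\ge48$.

For two distinct members, each path has at least $n-k=\lfloor n/2\rfloor$ edges that the other lacks. Every edge occupies two matrix entries, so
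\begin{align*}
\|\Pi_1\bA\Pi_1^\top-\Pi_2\bA\Pi_2^\top\|_F^2&\ge4\lfloor n/2\rfloor\\
&\ge2(n-1)=\|\bA\|_F^2.
\end{align*}
This proves the lemma.\hfill$\blacksquare$

\end{document}
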